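# Selection from Noisy Labels with False Discovery Rate Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection with false discovery rate (FDR) control requires an estimate of how many selected items are null. When no clean sample of nulls exists, this estimate is formed by subtracting one count from another. This happens with noisy or privatized labels, with positive and unlabeled data, and in cross-linking mass spectrometry. The estimate is then not monotone, and the standard finite sample proofs fail. Existing noise-corrected selection methods control the FDR only asymptotically. We give an algorithm that controls it at the nominal level for every sample size, score function and data distribution, with a correction the size of one observation. Under a regularity condition, its power is within $O(1/n+1/m)$ of the best fixed threshold, for $n$ noisy examples and $m$ candidates. We prove that the term $1/n$ is optimal, including its dependence on the noise level. The same algorithm controls the FDR in the independent target–decoy model for cross-links. There, the customary rule fails for every additive correction of smaller order than the square root of the list length.

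## 1. Introduction

A predictive model is often used to shortlist items from a large pool, and its user needs to know that most of the shortlist is correct. Suppose that a museum lets a classifier label its photographs. It accepts the most confident labels and sends the rest to a curator, and it wants at most 5% of the accepted labels to be wrong. With correctly labeled calibration examples, conformal selection gives this guarantee in expectation (Jin & Candès, 2023a). Now suppose that the calibration labels come from volunteers who err 10% of the time. Even a perfect classifier appears to miss the target, and almost nothing is accepted. Other patterns of noise hide errors and break the guarantee (Yu et al., 2026).

The natural repair is to subtract the errors that the noise is expected to produce. This gives an unbiased estimate at each fixed threshold. But the estimate moves both up and down, and a search over thresholds exploits its fluctuations. A confidence margin prevents this, at a cost in power of order $n^{-1/2}$ or more.

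*Can a subtracted estimate give exact FDR control with no such margin?* We show that it can. Our model is a reference sample with weights of either sign, whose weighted distribution is at least that of the nulls. It covers known label noise, unknown noise with a random audit, and data in which no example is ever labeled null.

We start from the idea that Liu et al. (2018) use for open category detection: recover the score distribution of an unobserved class by subtraction, and read a threshold from the result. Their rule, like that of Benjamini and Hochberg (1995), takes the last threshold at which a constraint holds. Ours stops where the constraint first fails, with a floor that protects against stopping too soon. The main difficulty is that the FDR has a random denominator, which depends on the same noise as the estimate. We prove a deterministic inequality showing that, under our rule, this dependence always has the favorable sign.

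We then show that the rule loses only $O(1/n+1/m)$ in power, and that every valid procedure must lose order $1/n$ when $m$ is large enough. Finally, we show that the last-threshold rule used for cross-links cannot be repaired by a constant correction.

## 2. Related Work

Subtracting a known component from a mixture distribution function was studied by Patra and Sen (2016). Liu et al. (2018) estimate both terms from samples and obtain a PAC guarantee on the fraction of aliens detected. They also show that an upper bound on the mixing proportion suffices for admissible detectors. Sesia et al. (2023) use a related inversion, with a correction of order $n^{-1/2}$, for conformal prediction under label noise. Bashari et al. (2025) study type I error under a contaminated reference sample. These error guarantees concern a single test point, so no random denominator arises.

With clean calibration data, the Benjamini–Hochberg (BH) procedure on conformal p-values controls the FDR (Bates et al., 2023; Jin & Candès, 2023a). Jin and Candès (2023b) handle covariate shift with a modified procedure, and Lim (2026) shows that BH itself can fail there. All of these methods use nonnegative weights.

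The closest work is by Yu et al. (2026), who study conformal selection with noisy responses. They reweight by the ratio of the clean to the noisy conditional error probability. They prove that $\limsup \mathrm{FDR}\le q$ and that the power converges to that of the best threshold. Lu et al. (2026) obtain approximate and asymptotic control with proxy labels. These results do not give the nominal level at a finite sample size.

In proteomics, target–decoy competition controls the FDR once one is added to the decoy count (He et al., 2015; Barber & Candès, 2015). For cross-linked pairs of peptides, the standard estimate subtracts double decoys from single decoys (Walzthoeni et al., 2012; Fischer & Rappsilber, 2017). We know of no finite sample guarantee for thresholding it.

We also borrow three techniques. Leave-one-out analysis of step-down tests appears in Gavrilov et al. (2009). Our floor resembles the starting index of a step-up-down test (Tamhane et al., 1998). Exchanging a test point with a calibration point underlies conformal risk control and its non-monotone extension (Angelopoulos et al., 2024; Angelopoulos, 2026). The new ingredient is Lemma 1, which handles negative weights and a random denominator together.

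## 3. Problem Setup

There are $m$ *candidates*. Candidate $j$ has an observed score $X_j$, with small scores being the most promising. It also has a hidden indicator $\theta_j$, which equals 1 if the candidate is null. The score function is fixed or trained on separate data. Given $q\in(0,1)$, we must report a set $\mathcal R$ with

$$\mathrm{FDR}=E\left[\frac{\sum_{j\in\mathcal R}\theta_j}{\max(|\mathcal R|,1)}\right]\le q.$$

We observe $n$ i.i.d. *reference points* $(Z_i,W_i)$, each a score and an integrable real weight. We know a constant $B\ge0$ with $W_i\le B$. All $m+n$ pairs are independent. Scores have atomless distributions, which random tie-breaking ensures. The only link between the two samples is that, for every $j$ and every Borel set $A$,

$$P(X_j\in A,\ \theta_j=1)\le E\big[W\,\mathbf 1\{Z\in A\}\big].\tag{1}$$

The following three settings satisfy (1) with equality. In the first two, candidates and calibration examples come from the same population. Each has features $x$, a true label $y$, a null indicator $e(x,y)$, and a score that depends on $x$.

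**Known label noise.** The observed label $\tilde y$ is drawn from row $y$ of a known invertible stochastic matrix $T(x)$. Let $W$ be coordinate $\tilde y$ of the vector $T(x)^{-1}e(x,\cdot)$, assumed bounded in $x$. Then $E[W\mid x,y]=e(x,y)$. This is the loss correction of Natarajan et al. (2013) and Patrini et al. (2017).

*Randomized response* keeps the label with probability $\beta$ and otherwise draws it uniformly. If $\bar e(x)$ is the average of $e(x,\cdot)$ over labels, then

$$W=\frac{e(x,\tilde y)-(1-\beta)\bar e(x)}{\beta},\qquad |W|\le B=1/\beta .$$

**Unknown noise with an audit.** Each example carries an arbitrary proxy $\tilde e\in[0,1]$. An independent coin $J$, with known mean $\pi>0$, decides whether $e$ is revealed. Take $W=\tilde e+J(e-\tilde e)/\pi$, as in Robins et al. (1994), and $B=1/\pi$.

**No labeled nulls.** As in Liu et al. (2018), we can sample from a nominal distribution $D_0$ and from a mixture $D_{\rm mix}=(1-\alpha)D_0+\alpha D_a$. Candidates are further draws from the mixture. We want to certify them as nominal, so the aliens are the nulls. With probability $1/(2-\alpha)$, a reference point is a mixture draw with weight $2-\alpha$. Otherwise it is a nominal draw with weight $-(2-\alpha)$. The weighted distribution is $D_{\rm mix}-(1-\alpha)D_0=\alpha D_a$.

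The population weights of Yu et al. (2026) also satisfy (1) with equality. They depend on the conditional distribution of the labels, whereas the weights above do not.

## 4. Algorithms for Selection by Subtraction

We state the algorithm for any ordered list whose entries are candidates or reference entries. Each reference entry has a weight $w_i\le b$, where $b\ge0$. In the setting of Section 3, we sort all points by increasing score and put

$$w_i=\frac{mW_i}{n+1},\qquad b=\frac{mB}{n+1}.\tag{2}$$

The running total $S$ of the weights then estimates the number of nulls among the $R$ candidates seen so far.

> **Algorithm 1** (level $q$, floor $r>0$)
>
> 1. Set $S=0$ and $R=0$.
> 2. While entries remain and $S+b\le q\max(R+1,r)$, read the next entry. If it is a candidate, add 1 to $R$. Otherwise add its weight to $S$.
> 3. If $R\ge r$, report the candidates that were read. Otherwise report nothing.

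After sorting, this takes linear time. The offset $b$ plays the role of the "+1" in a conformal p-value. The floor gives the scan an initial budget $qr$ against early fluctuations. It can be the smallest shortlist worth reporting, or it can be learned from independent data, as in Section 6.

The BH analogue would take the last position with $S+b\le qR$, and this is not valid. Consider one null candidate and $n$ null calibration examples under binary randomized response, with $n(1-\beta)\ge2$. With probability $((1-\beta)/2)^n/(n+1)$, every label is flipped and the candidate comes last. Then $S+b\le0$, so the candidate is reported however small $q$ is.

## 5. Finite Sample Guarantee

**Theorem 1.** *Suppose that (1) holds. For all $n,m\ge1$, all $q\in(0,1)$, and any floor $r>0$ chosen independently of the candidates and reference points, Algorithm 1 with the weights (2) satisfies $\mathrm{FDR}\le q$.*

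Appendix A gives the proof. The theorem requires nothing of the quality of the score, and it needs no lower bound on the weights.

The proof replaces a null candidate by a weighted reference point, and then asks what happens if any one reference point is turned into a candidate. Removing a positive weight lengthens the scan, so positive terms are divided by a larger number of discoveries. Removing a negative weight shortens the scan, so negative terms are divided by a smaller number. Both effects lower the sum.

Since (1) is an inequality, partial knowledge of the noise is enough.

**Corollary 1.** *The conclusion of Theorem 1 holds in both of the following cases.*

*(a) The matrix $T(x)$ is known only to lie in a set $\mathcal T(x)$, and $W=w(x,\tilde y)\le B$, where $Tw(x,\cdot)\ge e(x,\cdot)$ coordinatewise for all $T\in\mathcal T(x)$.*

*(b) In the setting with no labeled nulls, the reference points are built with any $\alpha'\in[\alpha,1]$ in place of $\alpha$.*

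The guarantee also holds when the order of the list is fixed and the entries are random, as in target–decoy competition. Let $v_i$ indicate that entry $i$ is a null candidate, and put $w_i=0$ for candidates.

**Theorem 2.** *Suppose that the entries, together with their indicators $v_i$, are independent. If $w_i\le b$ and $Ev_i\le Ew_i$ for each $i$, then Algorithm 1 satisfies $\mathrm{FDR}\le q$ for every fixed $r>0$.*

A cross-link search returns $N$ ranked matches, each consisting of two peptides. Each peptide comes from a target (T) or decoy (D) database. Only TT matches are candidates, and such a match is null if either peptide is incorrect.

We use the two-peptide form of the usual equal-chance model. Conditionally on the ranking and on which peptides are incorrect, the correct peptides are targets, and the incorrect ones are targets or decoys according to independent fair coins. We call this the *independent target–decoy model*.

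**Corollary 2.** *In the independent target–decoy model, give TD matches weight $1$ and DD matches weight $-1$. Then Algorithm 1 with $b=1$ satisfies $\mathrm{FDR}\le q$.*

Here $S/R$ is exactly the customary estimate $(\#\mathrm{TD}-\#\mathrm{DD})/\#\mathrm{TT}$.

## 6. Tightness of the Guarantee

We examine three questions, all by proof; we report no experiments. Q1: how much power does Algorithm 1 lose? Q2: can another valid procedure lose less? Q3: can a small offset repair the last-threshold rule?

**Power.** For Q1, assume that the candidates are i.i.d., that $X$ and $Z$ have the same distribution, and that (1) is an equality. Assume also that $|W|\le B$ with $B\ge1$. This covers the first two settings of Section 3. Only ranks matter, so we take the scores to be uniform on $[0,1]$. Define

$$F(t)=P(X\le t,\theta=1),\qquad H(t)=F(t)-qt,\qquad t^*=\max\{t:H(t)\le0\}.$$

The power $\Pi$ of a procedure is its expected number of true discoveries divided by $m$. Our benchmark is $\Pi^*=t^*-F(t^*)$. This is the power of the best fixed threshold whose population null fraction is at most $q$, chosen with knowledge of the clean distribution.

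We call $F$ *$c$-regular*, for $c>0$, if $t^*\in[c,1-c]$ and there is a slope $\kappa\ge c$ with

$$|H(t)-\kappa(t-t^*)|\le (t-t^*)^2/c\ \text{ for all }t,\qquad H(t)\ge c(t-t^*)\ \text{ for }t\ge t^*.$$

So the last crossing is smooth and has positive slope. Earlier crossings are allowed.

To choose the floor, halve the calibration data, so that we have an independent pilot sample $(\tilde Z_i,\tilde W_i)$ of the same size $n$. Put

$$\tilde F(t)=\frac1n\sum_i\tilde W_i\mathbf 1\{\tilde Z_i\le t\},\qquad \tilde G(t)=\frac1n\sum_i\mathbf 1\{\tilde Z_i\le t\},\qquad \epsilon^2=\frac{B^2}{n}+\frac1m .$$

Let $\tilde t$ be the largest pilot score with $\tilde F(\tilde t)-q\tilde G(\tilde t)\le-\sqrt\epsilon$. Set $r=m\tilde G(\tilde t)$, or $r=1$ if there is no such score. This is a last-threshold rule with a generous margin. It sets only the floor, and the scan recovers the margin.

**Theorem 3.** *With this floor, Algorithm 1 always has $\mathrm{FDR}\le q$. Moreover:*

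*(a) If $t^*=\sup\{t:H(t)<0\}>0$, then $\Pi\to\Pi^*$ as $n,m\to\infty$.*

*(b) If $F$ is $c$-regular, then for a constant $C$ depending only on $c$,*

$$|\Pi-\Pi^*|\le C\Big(\frac{B^2}n+\frac1m\Big),\qquad \mathrm{FDR}\ge q-C\Big(\frac{B^2}n+\frac1m\Big).$$

The hypothesis of (a) is the nondegeneracy condition of Yu et al. (2026) for a single group. Thus (a) attains their limiting power with a finite sample guarantee, and (b) adds a rate. By comparison, a confidence margin $\delta$ moves the population threshold back by about $\delta/\kappa$, and such a margin is of order at least $n^{-1/2}$.

**A lower bound.** For Q2, take uniform scores and binary labels with $P(\theta=1\mid X=t)=\lambda t$, where $\lambda\in[1/4,1/2]$. For $q\le1/10$, all of these distributions are $q$-regular.

**Theorem 4.** *Let $q\le1/10$, $B=1/\beta$ and $n\ge B^2$. Consider any procedure, possibly randomized, that sees $m$ candidate scores and $n$ examples labeled by randomized response with parameter $\beta$. If it has $\mathrm{FDR}\le q$ throughout this family, then for some member of the family,*

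$$\Pi\le\Pi^*-\frac{q^2B^2}{43\,n}+\frac{5}{q^2m}.$$

Hence, for fixed $q$, the rate in Theorem 3(b) is optimal whenever $m$ exceeds a suitable constant times $n/B^2$.

**The last threshold.** For Q3, let $S_k$ and $R_k$ be the totals over the first $k$ cross-link matches. The customary rule, with an offset $a\ge0$ added, reports the TT matches up to the largest $k$ with $S_k+a\le qR_k$. For single peptides, $a=1$ makes the corresponding rule valid.

**Theorem 5.** *For each $q\in(0,1)$ there is $\gamma>0$ with the following property. For any offsets $0\le a_N=o(\sqrt N)$, there are instances of the independent target–decoy model, of arbitrarily large length $N$, on which this rule has $\mathrm{FDR}\ge q+\gamma/\sqrt N$. The same holds if $S_k$ is replaced by $\max(S_k,0)$.*

The excess is small on long lists, but no constant offset removes it. The proof makes the threshold switch between two distant locations. Lim (2026) uses a similar mechanism for weighted conformal p-values.

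## 7. Summary

An estimate formed by subtraction supports exact FDR control, provided that the list is scanned forward and the scan ends at the first violation. For selection with noisy labels, this replaces an asymptotic guarantee with a finite sample one, at the optimal rate of power loss in $n$. For cross-links, it gives a valid way to use the standard estimate.

The guarantees rely on independence and on weights that do not undercount the nulls. The cross-link model is an idealization, and it can fail when matches share peptides. Our power analysis covers the sampling model only, and its constants and pilot margin are not tuned for small samples. Extending the guarantee to dependent matches remains open.

## Appendix

### A. Proof for Theorem 1

For a list $L$ of length $N$, let $R(L)$ be the number of candidates that Algorithm 1 reads. Let $L^i$ be $L$ with entry $i$ replaced by a candidate, and put

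$$\phi_i(L)=\frac{\mathbf 1\{\text{entry }i\text{ is read in }L^i\}}{\max(R(L^i),r)}\in[0,1/r].$$

This quantity does not depend on the content of entry $i$. If $i$ is a candidate, then $L^i=L$. Since a report requires $R(L)\ge r$, the false discovery proportion satisfies

$$\mathrm{FDP}\le\sum_{i\text{ a null candidate}}\phi_i(L).\tag{3}$$

**Lemma 1.** *For every list whose reference weights are at most $b$,*

$$\sum_{i\text{ a reference entry}}w_i\,\phi_i(L)\le q.$$

*Proof.* For $0\le k\le N$, let $S_k$ and $R_k$ be the total weight and the number of candidates in the first $k$ entries of $L$. A minimum over an empty set is taken to be $N$. The number of entries read in $L$ is

$$\ell=\min\{k\ge0:S_k+b>q\max(R_k+1,r)\}.$$

The lists $L$ and $L^i$ agree before position $i$. So entry $i$ is read in $L^i$ exactly when $i\le\ell$. If $\ell=0$, the sum is zero. Otherwise the test was passed at $\ell-1$, and

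$$S_\ell\le S_{\ell-1}+b\le q\max(R_\ell+1,r).\tag{4}$$

Fix a reference entry $i\le\ell$. For $k\ge i$, the totals in $L^i$ are $S_k-w_i$ and $R_k+1$. Define

$$\ell_i(u)=\min\{k\ge i:S_k-u+b>q\max(R_k+2,r)\}.$$

Then $R(L^i)=R_{\ell_i(w_i)}+1$, and $\ell_i(u)$ is nondecreasing in $u$.

When $u=0$, the inequality in this definition fails at every $k<\ell$, because it implies the inequality defining $\ell$. Hence $\ell_i(0)$ has the same value $\ell^\circ\ge\ell$ for every $i\le\ell$. Put $D=\max(R_{\ell^\circ}+1,r)$.

If $w_i\ge0$, then $\ell_i(w_i)\ge\ell^\circ$, so $\phi_i\le1/D$. If $w_i<0$, then $\ell_i(w_i)\le\ell^\circ$, so $\phi_i\ge1/D$. In both cases $w_i\phi_i\le w_i/D$. The sum is therefore at most $S_\ell/D$, which is at most $q$ by (4). $\square$

To prove the theorem, condition on $r$ and fix a candidate $j$. Insert a candidate with score $z$ among the other $m-1$ candidates and the $n$ reference points, and let $\psi(z)$ be its value of $\phi$. The random function $\psi$ is bounded, nonnegative and independent of $(X_j,\theta_j)$.

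Draw one more independent reference point $(Z_{n+1},W_{n+1})$. Applying (1) conditionally on $\psi$ gives

$$E[\theta_j\psi(X_j)]\le E[W_{n+1}\psi(Z_{n+1})].$$

Let $L'$ be the sorted list of the other $m-1$ candidates and all $n+1$ reference points, with weights and offset still given by (2). Write $\phi_{[i]}$ for the value of $\phi(L')$ at the position of reference point $i$. Then $\psi(Z_{n+1})=\phi_{[n+1]}$. The reference points are exchangeable, so by Lemma 1,

$$E[W_{n+1}\phi_{[n+1]}]=\frac1{n+1}E\sum_{i=1}^{n+1}W_i\phi_{[i]}=\frac1m E\sum_{i=1}^{n+1}w_i\phi_{[i]}\le\frac qm .$$

Sum over $j$ and use (3). $\square$

### B. Proof for Corollary 1

In (a), $E[W\mid x,y]=(T(x)w(x,\cdot))_y\ge e(x,y)$. In (b), the weighted distribution is

$$D_{\rm mix}-(1-\alpha')D_0=\alpha D_a+(\alpha'-\alpha)D_0\ge\alpha D_a.$$

So (1) holds in both cases. $\square$

### C. Proof for Theorem 2 and Corollary 2

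The variable $\phi_i(L)\ge0$ is independent of $(v_i,w_i)$. By (3) and Lemma 1,

$$\mathrm{FDR}\le\sum_iEv_i\,E\phi_i\le\sum_iEw_i\,E\phi_i=E\sum_iw_i\phi_i\le q.$$

For the corollary, condition on the ranking and on which peptides are incorrect. With no incorrect peptide, $v_i=w_i=0$. With one, $Ev_i=Ew_i=1/2$. With two, $Ev_i=1/4$ and $Ew_i=1/2-1/4$. $\square$

### D. Proof for Theorem 3

Validity follows from Theorem 1, since the pilot is independent of the other data. We may assume that $\epsilon$ is small, because otherwise (b) holds by enlarging $C$. Note that $F$ is nondecreasing and that $F$ and $H$ are 1-Lipschitz.

**Step 1: uniform deviations.** We use the inequality of Massart (1990). If $D$ is the uniform distance between any distribution function and its empirical version from $n$ i.i.d. draws, then $P(D>x)\le2e^{-2nx^2}$ for all $x>0$. Integrating gives $\|D\|_4\le n^{-1/2}$.

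Define

$$\hat F(t)=\frac1n\sum_iW_i\mathbf 1\{Z_i\le t\},\qquad \hat K(t)=\frac1n\sum_i\mathbf 1\{Z_i\le t\},$$

$$\hat V(t)=\frac1m\sum_j\theta_j\mathbf 1\{X_j\le t\},\qquad \hat G(t)=\frac1m\sum_j\mathbf 1\{X_j\le t\}.$$

Write $W=\int_0^B(\mathbf 1\{W>u\}-\mathbf 1\{W<-u\})\,du$. Each indicator yields an ordinary empirical distribution function on $[0,1]$, after moving the excluded scores to the point 2. Minkowski's inequality then gives $\|\sup_t|\hat F-F|\|_4\le2B/\sqrt n$. The same argument applies to $\tilde F$, and to $\hat V$ with $B=1$ and $m$ in place of $n$.

Let $\Delta$ be $2B/n+1/m$ plus the sum of six uniform distances: those of $\hat F,\tilde F,\hat V$ from $F$, and those of $\hat K,\tilde G,\hat G$ from the identity. Put $\delta=\sqrt\epsilon$ and $\mathcal E=\{\Delta\le\delta/8\}$. The bounds above and Markov's inequality give

$$\|\Delta\|_4=O(\epsilon),\qquad P(\mathcal E^c)=O(\epsilon^4/\delta^4)=O(\epsilon^2).\tag{5}$$

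**Step 2: the floor.** Put $\rho=r/m$ and

$$\hat h(t)=\frac{n\hat F(t)+B}{n+1}-q\max\Big(\hat G(t)+\frac1m,\ \rho\Big).$$

Let $\tau$ be the first $t\in[0,1]$ with $\hat h(t)>0$, or 1 if there is none. The algorithm reads exactly the points with score at most $\tau$. Also,

$$|\hat h(t)-F(t)+q\max(t,\rho)|\le\Delta\quad\text{for all }t.\tag{6}$$

Suppose that $H(u)\le-2\delta$ for some $u$, and work on $\mathcal E$. Then $\tilde F(u)-q\tilde G(u)\le-\delta$. So $\tilde t$ exists, and $\rho\ge\tilde G(u)\ge u-\delta/8$. Moreover, $H(\tilde t)\le-7\delta/8$ and $|\rho-\tilde t|\le\delta/8$. Hence $H(\rho)\le-3\delta/4$, and in particular $\rho\le t^*$.

For $t\le\rho$, (6) gives $\hat h(t)\le H(\rho)+\Delta<0$. Therefore

$$\tau\ge\rho\ge u-\delta/8,\qquad |\hat h-H|\le\Delta\ \text{ on }[\rho,1].\tag{7}$$

If $\hat h(\tau)>0$, then $H(\tau)>-\delta/8$. This forces $\tau\ge\rho+5\delta/8$, and so $\hat G(\tau)>\rho$. Otherwise $\tau=1$ and $\hat G(\tau)=1\ge\rho$. In either case, the candidates that were read are reported.

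**Step 3: part (a).** Any fixed $u$ with $H(u)<0$ can be used in (7) once $\epsilon$ is small, and such $u$ come arbitrarily close to $t^*$. Any fixed $t>t^*$ has $H(t)>0$, so eventually $\tau\le t$ on $\mathcal E$. Thus $\tau\to t^*$ in probability. Bounded convergence applied to $\hat G(\tau)-\hat V(\tau)$ gives $\Pi\to\Pi^*$.

**Step 4: locating the threshold.** From now on $F$ is $c$-regular, and implied constants depend only on $c$. Regularity gives $H(t)\le-(c/2)(t^*-t)$ on $[t^*-c^2/2,t^*]$. For small $\epsilon$ we may take $u=t^*-4\delta/c$ in (7), and then $\rho\ge t^*-c^2/2$ on $\mathcal E$. The bounds on $H$ on both sides of $t^*$ now give

$$|\tau-t^*|\le2\Delta/c\quad\text{on }\mathcal E.$$

On $\mathcal E$ we also have $\hat h(\tau-)\le0<\hat h(\tau)$ and $\hat G(\tau)>\rho$. Upward jumps of $\hat h$ are at most $B/(n+1)$. It follows that

$$|\hat F(\tau)-q\hat G(\tau)|\le3B/n+1/m\le3\epsilon^2.$$

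Put $\sigma=\min(\tau,1-c/2)$, which equals $\tau$ on $\mathcal E$. Off $\mathcal E$, use $|\hat F-q\hat G|\le1+\Delta$. By (5) and the Cauchy–Schwarz inequality,

$$E(\sigma-t^*)^2=O(\epsilon^2),\qquad E|\hat F(\sigma)-q\hat G(\sigma)|=O(\epsilon^2).\tag{8}$$

**Step 5: the bias at the threshold.** Let $\mathcal F_t$ be generated by the pilot and by the indices, scores, weights and null indicators of all points with score at most $t$. Then $\sigma$ is a stopping time. For each reference point, put

$$M_i(t)=W_i\mathbf 1\{Z_i\le t\}+\big(F(t^*)-F(t)\big)\frac{\mathbf 1\{Z_i>t\}}{1-t},\qquad 0\le t\le1-c/2.$$

This process is bounded, right-continuous and constant from $Z_i$ on. For $s<t$, on the event $Z_i>s$,

$$E[M_i(t)\mid\mathcal F_s]=\frac{F(t)-F(s)}{1-s}+\frac{F(t^*)-F(t)}{1-s}=M_i(s).$$

So $M_i$ is a martingale, and optional stopping gives $EM_i(\sigma)=F(t^*)$. Averaging over $i$ and rearranging,

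$$E[\hat F(\sigma)-F(\sigma)]=E\Big[\big(F(t^*)-F(\sigma)\big)\frac{\hat K(\sigma)-\sigma}{1-\sigma}\Big].$$

The right side is at most $(2/c)\|\sigma-t^*\|_2\|\Delta\|_2=O(\epsilon^2)$ in absolute value. The same argument for the candidates, with weights $\theta_j$ and then with weights 1, gives

$$E[\hat V(\sigma)-F(\sigma)]=O(\epsilon^2),\qquad E[\hat G(\sigma)-\sigma]=O(\epsilon^2).$$

**Step 6: part (b).** Step 5 and (8) give $EH(\sigma)=O(\epsilon^2)$. The expansion of $H$ at $t^*$ and (8) then give $E\sigma=t^*+O(\epsilon^2)$. Since $\Pi^*=(1-q)t^*$,

$$\Pi=E[\hat G(\sigma)-\hat V(\sigma)]+O(\epsilon^2)=E[(1-q)\sigma-H(\sigma)]+O(\epsilon^2)=\Pi^*+O(\epsilon^2).$$

Finally, let $A=\hat V(\sigma)-q\hat G(\sigma)$. Then $|A|\le1$ and $EA=O(\epsilon^2)$. On $\mathcal E$, both $A$ and $\hat G(\sigma)-t^*$ are $O(\Delta)$, and $\hat G(\sigma)\ge c/2$. So on $\mathcal E$,

$$\mathrm{FDP}-q=A/\hat G(\sigma)=A/t^*+O(\Delta^2).$$

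Taking expectations and using (5) gives $\mathrm{FDR}=q+O(\epsilon^2)$. $\square$

### E. Proof for Theorem 4

In this family, $F(t)=\lambda t^2/2$ and $t^*=2q/\lambda\in[4q,8q]$. Also $H(t)=q(t-t^*)+\lambda(t-t^*)^2/2$, which confirms $q$-regularity. Let $U=|\mathcal R|/m$ and $s=\|U-t^*\|_2$. We first show that a valid procedure loses power of order $s^2$, and then bound $s$ from below.

Let $Q(u)=X_{(\lceil mu\rceil)}$ be the empirical quantile function of the candidate scores. Put

$$D=\sup_u|Q(u)-u|,\qquad I(t)=\int_0^t(Q(u)-u)\,du,\qquad \xi(t)=I(t)/t,$$

with $\xi(0)=0$. Here $D$ equals the uniform distance of the empirical distribution function from the identity, so $\|D\|_2\le m^{-1/2}$.

Since $EQ(u)=\lceil mu\rceil/(m+1)$, both $|EI(t^*)|$ and $|E\xi(t^*)|$ are at most $1/m$. Also, for all $t\in[0,1]$,

$$|I(t)-I(t^*)|\le D|t-t^*|,\qquad|\xi(t)-\xi(t^*)|\le2D|t-t^*|/t^*.$$

By the Cauchy–Schwarz inequality and $t^*\ge4q$,

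$$EI(U)\ge-\frac1m-\frac s{\sqrt m},\qquad E\xi(U)\ge-\frac1m-\frac s{2q\sqrt m}.$$

Given the observations, candidate $j$ is null with probability $\lambda X_j$. The reported scores sum to at least $m\int_0^UQ=m(U^2/2+I(U))$. Hence $q\ge\mathrm{FDR}\ge\lambda E[U/2+\xi(U)]$, which gives

$$EU-t^*\le\frac2m+\frac s{q\sqrt m}.$$

For the same reason, $\Pi\le E[U-\lambda U^2/2-\lambda I(U)]$. Expanding around $t^*$,

$$\Pi-\Pi^*\le(1-2q)(EU-t^*)-\frac\lambda2s^2-\lambda EI(U)\le\frac3m+\frac s{q\sqrt m}-\frac{s^2}8\le\frac5{q^2m}-\frac{s^2}{16}.\tag{9}$$

The last step uses $s/(q\sqrt m)\le s^2/16+4/(q^2m)$.

Now take $\lambda_0=1/2$ and $\lambda_1=1/2-d$, where $d=B/(4\sqrt n)\le1/4$. At score $t$, the noisy label reads "null" with probability $p_\lambda(t)=(1-\beta)/2+\beta\lambda t$. We have $t/2\le p_{\lambda_0}(t)\le1/2$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, each example contributes at most

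$$\int_0^1\frac{(\beta\, d\, t)^2}{t/4}\,dt=2\beta^2d^2=\frac1{8n}.$$

The candidate scores have the same law under both parameters. By Pinsker's inequality, the two laws of the observations are within $1/4$ in total variation.

The two values of $t^*$ differ by at least $8qd$. So under one of the two parameters, $|U-t^*|\ge4qd$ with probability at least $3/8$. For that parameter, $s^2\ge6q^2d^2=3q^2B^2/(8n)$. Substitute this in (9) and use $3/128>1/43$. $\square$

### F. Proof for Theorem 5

Call the number of incorrect peptides in a match its *type*. Let $\nu\to\infty$ through the integers, and put $g=\lceil2q\nu/(1-q)\rceil$. The list consists of five blocks:

| Block | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Type | 0 | 1 | 2 | 0 | 1 |
| Length | $\nu$ | $2g$ | $2g$ | $2\nu$ | $2g$ |

Let $V_k$ count the null candidates among the first $k$ matches. Put $Y_k=S_k-qR_k$ and $M_k=V_k-S_k$. The increments are independent across matches, and those of $M$ have mean zero. Direct calculation gives the following values for one match.

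| Type | Mean increment of $R$ | Mean increment of $Y$ | Covariance of the increments of $M$ and $Y$ |
|---|---|---|---|
| 0 | $1$ | $-q$ | $0$ |
| 1 | $1/2$ | $(1-q)/2$ | $-(1+q)/2$ |
| 2 | $1/4$ | $(1-q)/4$ | $-(3+q)/4$ |

Thus $EY_k$ is linear on each block. Up to $O(1)$, its values at the ends of the blocks are $-q\nu$, $q\nu$, $2q\nu$, $0$ and $2q\nu$. It crosses zero within $O(1)$ of $k_1=\nu+g$, and it has a local minimum of size $O(1)$ at $k_2=3\nu+4g$.

With $\mu=\nu+g/2$, we have $ER_{k_1}=\mu$, $ER_{k_2}=3\mu$ and $g/\mu\to2q$. The second table also gives

$$\mathrm{Cov}(M_{k_1},Y_{k_2})=-\frac{g(1+q)}2,\qquad\mathrm{Cov}(M_{k_2},Y_{k_2})=-\frac{g(5+3q)}2.$$

By the central limit theorem,

$$\Big(\frac{\sqrt\nu M_{k_1}}{\mu},\ \frac{\sqrt\nu M_{k_2}}{3\mu},\ \frac{Y_{k_2}}{\sqrt\nu}\Big)\Rightarrow(A_1,A_2,\zeta).$$

The limit is a centered Gaussian vector with $s^2=\mathrm{Var}\,\zeta>0$ and $\mathrm{Cov}(A_2-A_1,\zeta)=-2q/3$.

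Let $\tau$ be the largest $k$ with $Y_k+a_N\le0$. For large $\nu$ we have $a_N\le q\nu$, so always $\tau\ge\nu$ and $R_\tau\ge\nu$. Since $qR_k\ge a_N$ for $k\ge\nu$, truncating $S_k$ at zero does not change $\tau$. We have

$$\mathrm{FDP}-q=(M_\tau+Y_\tau)/R_\tau.$$

If $\tau<N$, maximality gives $|Y_\tau|\le a_N+1$. Chebyshev's inequality gives $P(\tau=N)\le P(Y_N\le0)=O(1/\nu)$, and $|Y_N|\le N$. So $E|Y_\tau|=o(\sqrt\nu)$, and the term $Y_\tau/R_\tau$ contributes $o(\nu^{-1/2})$ to the FDR.

For $l=1,2$, let $J_l=\{k:|k-k_l|\le\nu^{3/4}\}$. By Kolmogorov's maximal inequality, $Y-EY$ and $R-ER$ are uniformly $O_P(\sqrt\nu)$. By the same inequality, $Y-EY$ and $M$ vary by $O_P(\nu^{3/8})$ within each $J_l$.

At the left end of $J_1$, the mean of $Y$ is at most a negative constant times $\nu^{3/4}$. At every $k>k_1$ outside $J_1\cup J_2$, it is at least a positive constant times $\nu^{3/4}$. So $\tau\in J_1\cup J_2$ with probability tending to one.

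On $J_2$ the mean of $Y$ is smallest at $k_2$, so $\min_{J_2}Y=Y_{k_2}+o_P(\sqrt\nu)$. As $\zeta$ has no atom and $a_N=o(\sqrt\nu)$, the events $\{\tau\in J_2\}$ and $\{Y_{k_2}<0\}$ differ with vanishing probability. Consequently,

$$\sqrt\nu\,M_\tau/R_\tau\Rightarrow A_1+(A_2-A_1)\mathbf 1\{\zeta<0\}.$$

The left side is at most $\max_k|M_k|/\sqrt\nu$ in absolute value, which is bounded in $L^2$ by Doob's inequality. So the expectations converge, and

$$\sqrt\nu\,(\mathrm{FDR}-q)\to-\frac{\mathrm{Cov}(A_2-A_1,\zeta)}{s\sqrt{2\pi}}=\frac{2q}{3s\sqrt{2\pi}}>0.$$

Both $s$ and the limit of $N/\nu$ depend only on $q$, which proves the theorem. $\square$
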